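# Limits of SAGE Hierarchies on Unbounded Convex Sets, and a Global Nichtnegativstellensatz for Rational Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract**

This article determines what remains of the completeness of the Sums-of-AM/GM Exponential (SAGE) relaxation when the constraint set is not compact. For real exponents and any nonempty convex set, we give a hierarchy with an explicit multiplier. If one level is feasible, its bounds converge to an explicit value that no posynomial multiplier can exceed. That value is the true infimum for every signomial if and only if the set has no asymptote that it approaches at most exponentially fast. Polyhedra, and sets defined by finitely many convex polynomial inequalities, satisfy this condition. With the customary multiplier, a feasible hierarchy can stall even on $\mathbb R^n$.

For rational exponents on $\mathbb R^n$ we also remove strict positivity. A nonnegative signomial becomes SAGE after multiplication by a nonzero posynomial if and only if its zeros, including those at infinity, satisfy two conditions. For rational coefficients these conditions are decidable.

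Both proofs separate an uncertified signomial from the cone of certificates by a pure state. The state is then located at a possibly infinite point and evaluated there.

## 1 Introduction

Signomials are the functions $f(x)=\sum_{a\in A}c_a\exp(a\cdot x)$, with $A\subset\mathbb R^n$ finite and $c_a\in\mathbb R$. They model power laws in engineering design. Under the substitution $y_i=\exp x_i$ they include all polynomials on the positive orthant. Given a convex set $C$, we wish to compute
$$f^*=\inf_{x\in C}f(x).$$
The problem is NP-hard. The SAGE method proves a lower bound $\gamma$ by multiplying $f-\gamma$ by a posynomial and splitting the product into signomials that are nonnegative on $C$ and have at most one negative term.

Wang, Jaini, Yu and Poupart [16] showed that this reaches every $\gamma<f^*$ when $C$ is compact and the exponents are rational. Compactness excludes $\mathbb R^n$ itself, and every problem in which a variable $y_i$ may approach zero. On such sets the largest terms of $f$ can cancel, so that $f$ stays bounded while its terms do not. We ask which bounds multipliers can reach in that situation, and which signomials they can certify exactly.

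## 2 Outline and Contribution

Sections 5 and 6 describe certificates along unbounded sequences and define the hierarchy. Section 7 states three results.

1. **The limit (Theorem 1).** For real exponents and any nonempty convex set, the hierarchy is either infeasible at every level or converges to an explicit number $f^\flat\le f^*$. No multiplier certifies more than $f^\flat$.
2. **The replacement for compactness (Theorem 2).** We have $f^\flat=f^*$ for all $f$ exactly when $C$ has no *slow asymptote*.
3. **A Nichtnegativstellensatz (Theorem 3).** For rational exponents and $C=\mathbb R^n$, we characterize all signomials that have a SAGE certificate with some multiplier. Powers of one multiplier, depending only on $A$, suffice for all of them. In this setting the theorem also decides whether the hierarchy is ever feasible.

The proofs occupy Sections 8 and 9. They give no bound on the level. Our multiplier differs from that of [16], and Section 9.6 shows that a change is necessary.

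## 3 Background

Chandrasekaran and Shah [4] introduced SAGE certificates and the hierarchy built on powers of $w_A=\sum_{a\in A}\exp(a\cdot x)$. They proved convergence on $\mathbb R^n$ for rational exponents under further assumptions, including a simplicial Newton polytope. Murray, Chandrasekaran and Wierman [15], and independently Wang et al. [16], extended the certificates to convex sets. Dressler and Murray [6] removed rationality from the theorem of [16] and allowed additional signomial constraints. They retain compactness and strict positivity.

The model for Theorem 3 is Handelman's criterion [11, 12] for a polynomial to acquire nonnegative coefficients after multiplication. See [1] for recent toric versions of Pólya's theorem. Those certificates never vanish on the positive orthant. SAGE certificates can vanish, on affine subspaces in the $x$ variables (compare [9]), and the difficulty lies in how these zeros interact with zeros at infinity.

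Several tools are borrowed. Pure states go back to Effros, Handelman and Shen [8] and to [11]. We follow Burgdorf, Scheiderer and Schweighofer [3], who also relate pure states to second derivatives at a zero. Our ordered sequences are a finite version of the astral points of [7]. Asymptotes of convex sets were studied by Klee [13], and they govern Frank–Wolfe type theorems [14].

## 4 Notations

We write $e^\alpha$ for the function $x\mapsto\exp(\alpha\cdot x)$. Throughout, $C\subseteq\mathbb R^n$ is nonempty and convex, and $f=\sum_{a\in A}c_ae^a$ with $0\in A$. Some $c_a$ may be zero. For a signomial $g$ and a set $S$, let $g_S$ be the sum of the terms of $g$ with exponent in $S$.

A *posynomial* has nonnegative coefficients, and a *multiplier* is a nonzero posynomial. A *flat* is a nonempty affine subspace.

The set $AGE(C)$ consists of the signomials that are nonnegative on $C$ and have at most one negative coefficient. Their finite sums form the cone $SAGE(C)$, which is closed under multiplication by posynomials. We place no restriction on the exponents of the summands. By [15, Section 3.1], they can always be taken among the exponents of the sum, and membership is then a relative entropy program involving the support function of $C$.

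We often use that if the only possibly negative term of $g$ has exponent $\beta$, then $e^{-\beta}g$ is convex.

## 5 Constrained-SAGE Certificates at Infinity

**Definition 1** A sequence $\xi=(x_k)$ in $C$ is *ordered* on a finite set $E\subset\mathbb R^n$ if $(\alpha-\beta)\cdot x_k$ converges in $[-\infty,\infty]$ for all $\alpha,\beta\in E$. Two exponents lie in the same *class* if this limit is finite. The classes are totally ordered by $\succ$, where $\alpha\succ\beta$ means that the limit is $+\infty$. The *value* of a signomial $g$ on a class $K$ is
$$\lim_k\,(e^{-\alpha}g_K)(x_k),\qquad \alpha\in K.$$

Changing $\alpha$ multiplies the value by a positive number. For the class of $0$ we always take $\alpha=0$. Every sequence has a subsequence that is ordered on $E$.

**Definition 2** Let $\xi$ be ordered on $A$. Let $K_0$ be the highest class that contains $0$ or on which $f$ has nonzero value. If $0\in K_0$, the *formal limit* $f[\xi]$ is the value of $f$ on $K_0$. Otherwise $f[\xi]=\pm\infty$, according to the sign of that value. Put
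$$f^\flat=\inf_\xi f[\xi].$$

Thus a group of large terms is discarded if it cancels in the limit. Constant sequences show that $f^\flat\le f^*$. The next lemma shows that such a cancellation must occur separately in each summand of a certificate.

**Lemma 1** *Let $F=\sum_jg_j$ with $g_j\in AGE(C)$. Let $(x_k)$ be ordered on a finite set containing all exponents of the $g_j$, with classes $K_1\succ K_2\succ\cdots$. Suppose that $F$ has value zero on $K_1,\dots,K_s$, and call the exponents in these classes high.*

*(a) Each $g_j$ with a high exponent splits as $g_j'+g_j''$. Here $g_j'\in AGE(C)$ is supported in one of $K_1,\dots,K_s$ and has value zero there, and $g_j''$ is a posynomial without high exponents.*

*(b) If $K_{s+1}$ exists, the value of $F$ on it is nonnegative.*

**Proof:** We use induction on $s$. For $s=0$, part (a) is vacuous.

Assume (a) for $s$, and let $\alpha\in K=K_{s+1}$. After the $g_j'$ are removed, $F$ is the sum of the $g_j''$ and the unsplit $g_j$. Each such summand $g$ is nonnegative on $C$ and has no high exponent. Its value on $K$ is therefore $\lim(e^{-\alpha}g)(x_k)\ge0$. This proves (b).

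Suppose that $F$ also has value zero on $K$. Then so does each $g$. Hence no $g_j''$ has an exponent in $K$. An unsplit $g$ with an exponent in $K$ must have a negative term, with exponent $\beta\in K$. Put $g'=g_K$ and $g''=g-g_K$. It remains to prove that $g'\ge0$ on $C$.

The function $\psi=e^{-\beta}g'$ is convex, and $\psi(x_k)\to0$. For $z\in C$ let $z_k=(z+x_k)/2\in C$. The exponents of $g''$ lie below $K$, so $(e^{-\beta}g'')(z_k)\to0$. Since $g(z_k)\ge0$,
$$0\le\liminf_k\psi(z_k)\le\psi(z)/2.\qquad\square$$

## 6 Hierarchy of Relaxation

**Definition 3** A finite set $D\subset\mathbb R^n$ is *admissible* if $D=-D$ and $D\supseteq A-A$. For such a set and $p\in\mathbb Z_+$, put
$$W=\prod_{\delta\in D}(1+e^\delta),\qquad f^{(p)}=\sup\{\gamma:\ W^p(f-\gamma)\in SAGE(C)\}.$$
Level $p$ is *feasible* if $f^{(p)}>-\infty$.

The bounds $f^{(p)}$ are nondecreasing. For fixed $D$, the number of terms of $W^p$ is polynomial in $p$.

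**Lemma 2** *If $Q(f-\gamma)\in SAGE(C)$ for some multiplier $Q$, then $\gamma\le f^\flat$. In particular, $f^{(p)}\le f^\flat$.*

**Proof:** Suppose that $f[\xi]<\gamma$, and put $g=f-\gamma$. Then $g$ has negative value on the highest class $K_0$ of $A$ on which its value is nonzero. Pass to a subsequence that is ordered on all exponents occurring below and in an AGE decomposition of $Qg$.

Write $Q=\sum q_\beta e^\beta$ with $q_\beta>0$, and let $\beta^*$ be a highest exponent of $Q$. In
$$Qg=\sum_{\beta,K}q_\beta\, e^\beta g_K,$$
where $K$ runs over the classes of $A$, each summand lies in a single class. The summands above $\beta^*+K_0$ have value zero. Those in the class of $\beta^*+K_0$ have nonpositive values, and at least one is negative. This contradicts Lemma 1(b). $\square$

## 7 Completeness Theorems

**Theorem 1** *Let $C$ be nonempty and convex, let $f$ have real exponents, and let $D$ be admissible. If some level is feasible, then $f^{(p)}\to f^\flat$.*

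*More generally, let $Q$ be a multiplier whose exponents have all their differences in $D$. Suppose that $QW^r(f+\lambda)\in SAGE(C)$ for some $r$ and $\lambda$. Then for every $\gamma<f^\flat$ there is a $p$ with $QW^p(f-\gamma)\in SAGE(C)$.*

With Lemma 2, this shows that the supremum of the bounds obtainable from all multipliers is either $-\infty$ or $f^\flat$.

**Definition 4** A flat $L$ is a *slow asymptote* of $C$ if $\inf_{x\in C}\operatorname{dist}(x,L)=0$ and there are $\varepsilon,N>0$ such that
$$\operatorname{dist}(x,L)\ge\varepsilon\exp(-N\|x\|)\qquad\text{for all }x\in C.$$

**Theorem 2** *Let $C$ be nonempty and convex.*

*(a) If $C$ has no slow asymptote, then $f^\flat=f^*$ for every signomial $f$. Hence $f^{(p)}\to f^*$ whenever some level is feasible.*

*(b) If $C$ has a slow asymptote, then there is an $f\in SAGE(C)$ with $f^\flat=0<f^*$. For this $f$ every level returns $0$, and no multiplier does better.*

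A bounded set has no slow asymptote, and level zero is always feasible on it [15]. So Theorem 2(a) contains completeness on compact convex sets [16, 6], with $W$ in place of $w_A$. The Appendix treats other common sets.

We turn to exact certificates on $\mathbb R^n$. Rational exponents become integral after rescaling $x$, so let $A\subset\mathbb Z^n$. For $v\in\mathbb R^n$ and $\mu\in\mathbb R$, the *layer* of $f$ at height $\mu$ is
$$f_{v,\mu}=\sum_{a\cdot v=\mu}c_ae^a.$$
For $\lambda\in\mathbb R$ put
$$T(v,\lambda)=\{a\in A: a\cdot v\ge\lambda\},\qquad Z(v,\lambda)=\{x: f_{v,\mu}(x)=0\text{ for all }\mu\ge\lambda\}.$$
The set $Z(0,0)$ is the zero set of $f$. In general, $x\in Z(v,\lambda)$ means that $f(x+tv)=o(\exp\lambda t)$ as $t\to\infty$, so these sets record the zeros at infinity.

If a line passes through $z\in Z(v,\lambda)$, its *multiplicity* at $z$ is the least order of vanishing at $z$, along the line, of the layers $f_{v,\mu}$ with $\mu\ge\lambda$. We say that $v'$ *refines* $v$ if $a\cdot v>b\cdot v$ implies $a\cdot v'>b\cdot v'$ for all $a,b\in A$. Consider the following conditions, for all directions and thresholds.

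**(Z1)** A line that meets $Z(v,\lambda)$ without lying in it meets it in exactly one point, with multiplicity exactly two.

**(Z2)** If $v'$ refines $v$, $T(v',\lambda')\subseteq T(v,\lambda)$ and $Z(v',\lambda')\ne\emptyset$, then $Z(v,\lambda)\subseteq Z(v',\lambda')$.

To specify the multiplier, put
$$\tau(v)=\{w: v\text{ refines }w\},\qquad\Lambda(v)=\{\delta\in\mathbb Z^n:\delta\cdot w\le0\text{ for all }w\in\tau(v)\}.$$
The $\tau(v)$ are the finitely many closed cones of the arrangement of hyperplanes $(a-b)^\perp$. By Gordan's lemma, each monoid $\Lambda(v)$ is finitely generated. We call an admissible $D\subset\mathbb Z^n$ *saturated* if it contains generators of every $\Lambda(v)$. Such a set can be computed from $A$ alone.

**Theorem 3** *Let $A\subset\mathbb Z^n$ and let $D$ be saturated. The following are equivalent.*

*(i) $Qf\in SAGE(\mathbb R^n)$ for some multiplier $Q$, with real exponents allowed.*

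*(ii) $W^pf\in SAGE(\mathbb R^n)$ for some $p$.*

*(iii) $f\ge0$ on $\mathbb R^n$, and (Z1) and (Z2) hold.*

**Corollary 1** *Let $A\subset\mathbb Z^n$ and $C=\mathbb R^n$, and let $D$ be saturated.*

*(a) Suppose that $f$ is bounded below. If (Z1) and (Z2) hold for all thresholds $\lambda,\lambda'>0$, then $f^{(p)}\to f^*$. Otherwise no multiplier certifies any finite lower bound.*

*(b) The coefficient vectors satisfying Theorem 3(i) form a semialgebraic set. Membership in it is decidable for rational coefficients.*

**Remark 1** Suppose that $f$ vanishes at an interior point of a convex set $C$. Every AGE summand of $Qf$ then vanishes there too, and by convexity it is nonnegative on $\mathbb R^n$. So for rational exponents, Theorem 3 also decides whether $f-f^*$ has a certificate on $C$, provided the minimum is attained in the interior of $C$.

## 8 Proof of Theorems 1 and 2

We argue by contradiction. A missing certificate yields a linear functional that is multiplicative over a ring of bounded functions. The functional determines a sequence $\xi$ in $C$. Using the feasible level and Lemma 1, we discard the unbounded terms and find that the functional is at least $f[\xi]$ on $f$. The last subsection compares formal limits with true limits.

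### 8.1 Pure States

Let $R$ be the ring of functions $g/W^p$, where $g$ is a signomial. Let $B\subset R$ be the $\mathbb R$-algebra generated by
$$\theta_\delta=\frac1{1+e^\delta},\qquad\delta\in D.$$
We have $\theta_\delta+\theta_{-\delta}=1$ and $\theta_{-\delta}=e^\delta\theta_\delta$. Put
$$M=\{h\in R:\ QW^ph\in SAGE(C)\text{ for some }p\}.$$
This convex cone contains $SAGE(C)$. It satisfies $\theta_\delta M\subseteq M$, because $\theta_\delta W$ is a posynomial. For $u\in M$, put
$$I_u=\{h\in R: Nu\pm h\in M\text{ for some }N\ge0\}.$$
The identity $Nu\pm\theta_\delta h=\theta_\delta(Nu\pm h)+N\theta_{-\delta}u$ shows that $I_u$ is a $B$-module.

A *positive character* is an $\mathbb R$-algebra homomorphism $\chi:B\to\mathbb R$ with all $\chi(\theta_\delta)\ge0$. The next lemma is the form of [3, Theorem 2.5 and Proposition 4.1] that we need.

**Lemma 3** *Let $u\in M$, let $I$ be a $B$-module with $u\in I\subseteq I_u$, and let $g\in I\setminus M$. There are a linear map $\varphi:I\to\mathbb R$, nonnegative on $I\cap M$, and a positive character $\chi$ such that*
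$$\varphi(u)=1,\qquad\varphi(g)\le0,\qquad\varphi(bh)=\chi(b)\varphi(h)\quad(b\in B,\ h\in I).$$

**Proof:** Call a linear functional on $I$ a state if it is nonnegative on $I\cap M$ and equals $1$ at $u$. The point $u$ is algebraically interior to $I\cap M$. By the separation theorem, some state is therefore nonpositive at $g$.

The states form a convex set that is compact under pointwise convergence. Hence the least value at $g$ is attained at an extreme state $\varphi$. Now
$$\varphi=\varphi(\theta_\delta\,\cdot)+\varphi(\theta_{-\delta}\,\cdot),$$
and both summands are nonnegative on $I\cap M$. Each is therefore a nonnegative multiple of a state, and by extremality a multiple of $\varphi$. Since the $\theta_\delta$ generate $B$, we may take $\chi(b)=\varphi(bu)$. $\square$

### 8.2 From a Pure State to a Sequence

Put $g=f+\lambda\in M$, $u=g+1$ and $I=I_u$. Then $I$ contains $1$ and $f$. Let $\gamma<f^\flat$, and suppose that $f-\gamma\notin M$. Lemma 3 gives $\varphi$ and $\chi$ with
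$$0\ge\varphi(f-\gamma)=1-(\lambda+1+\gamma)\varphi(1).$$
Thus $\varphi(1)>0$. Rescale so that $\varphi(1)=1$. Then $\varphi(f)\le\gamma$, and we will contradict this by proving $\varphi(f)\ge f^\flat$.

We first localize. Put
$$D'=\{\delta\in D:\chi(\theta_\delta)>0\},\qquad b=\prod_{\delta\in D'}\theta_\delta,\qquad B'=B[1/b],\qquad I'=\bigcup_k b^{-k}I.$$
Extend $\chi$ to $B'$, and extend $\varphi$ to $I'$ by $\varphi(b^{-k}h)=\chi(b)^{-k}\varphi(h)$. The extension is nonnegative on $I'\cap M$ and multiplicative over $B'$. It equals $\chi$ on $B'\subseteq I'$. The definition of $I_u$ gives
$$h\in M,\quad h'-h\in M,\quad h'\in I'\quad\Longrightarrow\quad h\in I'.\tag{1}$$

For $\delta\in D'$ we have $e^\delta\in B'$. Put $\rho_\delta=\chi(e^\delta)\ge0$, and consider the convex sets
$$C_\varepsilon=\{x\in C: e^\delta(x)<\rho_\delta+\varepsilon\text{ for all }\delta\in D'\},\qquad\varepsilon>0.$$
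Each is nonempty. Otherwise
$$\sum_{\delta\in D'}(\rho_\delta+\varepsilon)^{-k}e^{k\delta}-1$$
would lie in $AGE(C)\cap B'$ for every integer $k\ge1$, although $\varphi$ is negative on it for large $k$.

Call a sequence *adapted* if $x_k\in C_{1/k}$ for all $k$. Along an adapted sequence, $e^\delta(x_k)\to\rho_\delta$ for $\delta\in D'$. This is clear if $\rho_\delta=0$. If $\rho_\delta>0$, it follows because $-\delta\in D'$ and $\rho_{-\delta}=1/\rho_\delta$. For $\delta\in D\setminus D'$ we have $-\delta\in D'$ and $\rho_{-\delta}=0$, so $e^\delta(x_k)\to\infty$.

Consequently all adapted sequences are ordered on $A$, with the same classes. The value of $g$ on a class $K$ containing $a$ is $\chi(e^{-a}g_K)$. Fix one adapted sequence $\xi$.

Let $P$ be the set of $\alpha\in\mathbb R^n$ such that $\alpha\cdot x$ is bounded above on some $C_\varepsilon$. This is a convex cone containing $D'$.

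**Lemma 4** *If $\alpha\in P$, then $e^\alpha\in I'$.*

**Proof:** Choose $\varepsilon,\kappa>0$ and $z\in C_\varepsilon$ with $\alpha\cdot(x-z)\le\kappa$ on $C_\varepsilon$. Choose $\eta>0$ with $\exp(\delta\cdot z+\eta)<\rho_\delta+\varepsilon$ for all $\delta\in D'$. Given $x\in C$, put
$$t=\max\Big\{1,\ \max_{\delta\in D'}\delta\cdot(x-z)/\eta\Big\}.$$
Then $z+(x-z)/t\in C_\varepsilon$, so $\alpha\cdot(x-z)\le\kappa t$. For an integer $k\ge\kappa/\eta$ we obtain
$$\exp(\alpha\cdot(x-z))\le\exp\kappa+\sum_{\delta\in D'}\exp(k\delta\cdot(x-z))\qquad(x\in C).$$
The right side lies in $B'$, and the right side minus the left lies in $AGE(C)$. Now apply (1). $\square$

### 8.3 Removing the Unbounded Terms

Divide $Q$, and each factor of $W^r$, by an exponential that is highest in it along $\xi$. This gives $QW^r=e^\omega W_0$, where $W_0$ is a posynomial with positive constant term whose exponents are sums of elements of $D'$. Hence $W_0\in B'$ and $\chi(W_0)>0$.

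Let $K_0$ be the highest class that contains $0$ or on which $g$ has nonzero value. Choose $a\in K_0$, taking $a=0$ if possible, and put $\nu=\chi(e^{-a}g_{K_0})$. By hypothesis,
$$F=e^{-a}W_0\,g\in SAGE(C).$$
Separating the classes above $K_0$ from the others, write
$$F=G+\sum_ie^{\alpha_i}h_i,\qquad G=e^{-a}W_0\sum_{K\preceq K_0}g_K.\tag{2}$$
Here $G\in B'$ has all its exponents in $P$, and $\chi(G)=\chi(W_0)\nu$. Each $h_i$ is a constant multiple of $e^{-a'}g_K$ for some $K\succ K_0$ and $a'\in K$. So $h_i\in B'$, $\chi(h_i)=0$, and the exponents of $h_i$ lie in $D'\cap-D'$.

It follows that the exponents of $e^{\alpha_i}h_i$ all lie in $P$ if $\alpha_i\in P$, and all lie outside $P$ otherwise. Thus $F_P=G+\sum_{\alpha_i\in P}e^{\alpha_i}h_i$. By Lemma 4 and multiplicativity,
$$F_P\in I',\qquad\varphi(F_P)=\chi(W_0)\,\nu.\tag{3}$$

**Lemma 5** *Both $F_P$ and $F-F_P$ lie in $SAGE(C)$.*

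**Proof:** Write $F=\sum g_j$ with $g_j\in AGE(C)$. It suffices to show that $(g_j)_P$ and $g_j-(g_j)_P$ lie in $SAGE(C)$. This is clear unless $g_j$ has an exponent $\alpha\notin P$.

In that case, choose an adapted sequence with $\alpha\cdot x_k\to\infty$. Pass to a subsequence that is ordered on $0$ and all exponents involved. The classes above the class of $0$ are disjoint from $P$. By (2), the part of $F$ in such a class is a sum of some of the $e^{\alpha_i}h_i$, so it has value zero.

By Lemma 1(a), $g_j$ is the sum of a posynomial and an element of $AGE(C)$ with no exponent in $P$. The claim follows. $\square$

**Proof of Theorem 1** By Lemma 5, both $e^aF_P$ and $W_0g-e^aF_P$ lie in $M$. Since $W_0g\in I'$, property (1) gives $e^aF_P\in I'$.

Suppose that $0\notin K_0$. Then $\nu\ne0$, $e^{-a}\in B'$ and $\chi(e^{-a})=0$. Hence
$$\varphi(F_P)=\chi(e^{-a})\,\varphi(e^aF_P)=0,$$
contrary to (3).

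Therefore $a=0$ and $\nu=f[\xi]+\lambda$. Now
$$\chi(W_0)\varphi(g)=\varphi(W_0g)\ge\varphi(F_P)=\chi(W_0)(f[\xi]+\lambda).$$
So $\varphi(f)\ge f[\xi]\ge f^\flat>\gamma$, which is the desired contradiction. This proves the general statement. The first statement follows by taking $Q=1$ and using Lemma 2. $\square$

### 8.4 Asymptotes

The *residual* $\operatorname{res}(x)$ of a finite system of affine equations and weak inequalities is the largest violation of a constraint at $x$. It is a nonnegative convex function.

**Lemma 6** *Suppose that $C$ has no slow asymptote. If $\inf_C\operatorname{res}=0$, then $\inf_{x\in C}\exp(N\|x\|)\operatorname{res}(x)=0$ for every $N>0$.*

**Proof:** We use induction on the number of inequalities. If there are none, the system is solvable, because the image of an affine map is closed. The residual is then comparable to the distance from the solution flat, and Definition 4 gives the claim.

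Otherwise, single out an inequality $\pi(x)\le0$, and let $\operatorname{res}'$ be the residual of the remaining system. Choose $x_k\in C$ with $\operatorname{res}(x_k)\to0$. By induction, choose $y_k\in C$ with $\exp(N\|y_k\|)\operatorname{res}'(y_k)\to0$. If $\pi(y_k)\le0$ infinitely often, we are done.

So assume that $\pi(y_k)>0$. If $\pi(x_k)\ge0$, put $z_k=x_k$. Otherwise let $z_k$ be the point of the segment $[x_k,y_k]$ where $\pi=0$. Then $z_k\in C$, $\pi(z_k)\to0$ and $\operatorname{res}'(z_k)\to0$. Apply the induction hypothesis to the system with $\pi\le0$ replaced by $\pi=0$. Its residual dominates $\operatorname{res}$. $\square$

**Proof of Theorem 2** (a) Let $\xi=(x_k)$ be ordered on $A$. For $t\ge1$ consider the system
$$(a-a')\cdot x=\lim_k\,(a-a')\cdot x_k\quad(a,a'\text{ in one class}),\qquad(a-a')\cdot x\ge t\quad(a\succ a').$$
Its residual tends to zero along $\xi$. Take $N>\max_{a\in A}\|a\|$. Lemma 6 gives $z_t\in C$ with residual at most $t^{-1}\exp(-N\|z_t\|)$.

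Choose a representative $a_K$ of each class, with $a_K=0$ for the class of $0$. Let $\nu_K$ be the corresponding value of $f$. Then
$$f(z_t)=\sum_K\nu_K\exp(a_K\cdot z_t)+O(1/t),$$
and $(a_K-a_{K'})\cdot z_t\ge t-1$ whenever $K\succ K'$. Hence $f(z_t)\to f[\xi]$ as $t\to\infty$. So $f^*\le f[\xi]$ for every $\xi$, which gives $f^*=f^\flat$.

(b) Let $L,\varepsilon,N$ be as in Definition 4. Write $\operatorname{dist}(x,L)^2=\sum_j\pi_j(x)^2$ with $\pi_j$ affine, and put
$$f(x)=\sum_{i=1}^n\sum_{\pm}\sum_j\exp(\pm2N\sqrt n\,x_i)\big(\exp\pi_j(x)+\exp(-\pi_j(x))-2\big).$$
Each summand is AGE, and $f(x)\ge\exp(2N\|x\|)\operatorname{dist}(x,L)^2\ge\varepsilon^2$ on $C$.

Take an ordered sequence in $C$ whose distance from $L$ tends to zero. Each summand lies in one class and has value zero, so the formal limit is zero. Lemma 2 now gives $f^\flat=0$. $\square$

## 9 Proof of the Nichtnegativstellensatz

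The implication (ii)$\Rightarrow$(i) of Theorem 3 is trivial, and (i)$\Rightarrow$(iii) follows from Lemma 1. For (iii)$\Rightarrow$(ii), we describe at each positive character the functions that vanish as strongly as $f$. Condition (Z2) lets us assemble these local descriptions into a module that contains $f$ and is spanned by certificates. Condition (Z1) then makes every pure state positive on $f$.

In this section $C=\mathbb R^n$.

### 9.1 Necessity

Let $F=Qf$ be SAGE. Clearly $f\ge0$. Given $v$, let $\kappa$ be the largest $v$-height of an exponent of $Q$. Then
$$F_{v,\mu+\kappa}=Q_{v,\kappa}\,f_{v,\mu}+\sum_{\mu'>\mu}Q_{v,\kappa+\mu-\mu'}\,f_{v,\mu'},\qquad Q_{v,\kappa}>0.\tag{4}$$
This relation is triangular. So the layers of $F$ at heights at least $\lambda+\kappa$ define the same set $Z(v,\lambda)$, with the same multiplicities.

Suppose that $z\in Z(v,\lambda)$, and apply Lemma 1 to the sequence $z+kv$. Any AGE decomposition of $F$ splits into one with the following property.

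$(*)$ Every summand with an exponent of height at least $\lambda+\kappa$ lies in a single $v$-layer and vanishes at $z$.

*Condition (Z1).* The summands described in $(*)$ are nonnegative and add up to the relevant layers of $F$. They therefore also define $Z(v,\lambda)$, with the same multiplicities.

Restrict an AGE signomial to a line and divide by a suitable exponential. The result is constant or has strictly positive second derivative. So the restriction is identically zero, or has no zero, or has one zero of order exactly two. This proves (Z1).

*Condition (Z2).* We may assume that $T(v',\lambda')\ne\emptyset$. Let $a^*$ be a $v'$-lowest element of this set. Since $a^*\in T(v,\lambda)$, it suffices to treat $\lambda'=a^*\cdot v'$ and $\lambda=a^*\cdot v$.

Fix an AGE decomposition of $F$. Replace $v'$ by $v+\epsilon v'$, and adjust $\lambda'=a^*\cdot v'$ accordingly. This does not change the order induced on $A$. For small $\epsilon>0$, the new $v'$ refines $v$ on every exponent in this argument. Let $\beta$ be a $v'$-highest exponent of $Q$. It is also $v$-highest. Put $\alpha^*=a^*+\beta$.

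Apply $(*)$ for $v'$ at a point of $Z(v',\lambda')$. The $v'$-layers of $F$ at heights at least $\alpha^*\cdot v'$ become sums of AGE summands. Each of these summands lies in a single $v$-layer, of height at least $\alpha^*\cdot v$.

Now let $z\in Z(v,\lambda)$. Apply Lemma 1(a) to this new decomposition and the sequence $z+kv$. It shows that each of these summands vanishes at $z$. By (4), $z\in Z(v',\lambda')$. $\square$

### 9.2 Signomials That Vanish Doubly

Assume (iii) until the end of Section 9.4.

For a flat $Y$, let $Y^\perp$ be the space of $\delta$ such that $\delta\cdot x$ is constant on $Y$. A signomial *vanishes doubly* on $Y$ if it and its gradient vanish there. Its *$Y$-parts* are obtained by grouping its terms by cosets of $Y^\perp$.

Exponentials from different cosets are linearly independent on $Y$. Hence, if a signomial vanishes on $Y$, so does each $Y$-part. Applying this to partial derivatives gives the same statement for double vanishing.

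By (Z1), a nonempty $Z=Z(v,\lambda)$ is a flat on which its defining layers vanish doubly. The $Z$-parts of these layers vanish at any $z\in Z$, and hence on the whole right side of (5) below. Therefore
$$Z=\{x:\ \delta\cdot(x-z)=0\text{ for all }\delta\in(A-A)\cap Z^\perp\}.\tag{5}$$
In particular, $Z^\perp$ is spanned by integer vectors.

Let $\mathcal T(Y)$ be the space of signomials that have exponents in $Y^\perp\cap\mathbb Z^n$ and vanish doubly on $Y$. By convention, $\mathcal T(\emptyset)=\mathbb R$.

**Lemma 7** *Every $h\in\mathcal T(Y)$ is a linear combination of AGE elements of $\mathcal T(Y)$ whose exponents lie in the monoid generated by the exponents of $h$.*

**Proof:** The case $Y=\emptyset$ is trivial. Otherwise take $z\in Y$ and write $h=\sum_jc_j(t_j-1)$, where $t_j=\exp(\delta_j\cdot(x-z))$ and the $\delta_j$ are the nonzero exponents of $h$. Put
$$t=\prod_jt_j,\qquad S=\sum_j(t_j+t_j^{-1}-2),\qquad\kappa=\sum_j|c_j|.$$
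Then
$$h=t(h+\kappa S)-\kappa\sum_j(t/t_j)(t_j-1)^2+(1-t)h.$$
Only the constant term of $h+\kappa S$ can be negative. This function is convex and vanishes doubly at $z$, so it is AGE.

The term $(1-t)h$ is a linear combination of products $(t_i-1)(t_j-1)$ times monomials in the $t_j$. Finally,
$$2(t_i-1)(t_j-1)=(t_i-1)^2+(t_j-1)^2-(t_i-t_j)^2.$$
All the AGE signomials so obtained are polynomials in the $t_j$ and vanish doubly on $Y$. $\square$

We also need (Z2) for directions that do not refine one another.

**Lemma 8** *Let $w,w'\in\tau(v)$. If $Z=Z(w,\lambda)$ and $Z'=Z(w',\lambda')$ are nonempty and $T(w',\lambda')\subseteq T(w,\lambda)$, then $Z\subseteq Z'$.*

**Proof:** The vector $w+w'$ refines both $w$ and $w'$. Let $A_1,A_2,\dots$ be its level sets in $A$, in decreasing order. Then $T(w',\lambda')=A_1\cup\dots\cup A_j$ for some $j$. We show by induction on $i\le j$ that $f_{A_i}$ vanishes on $Z\cup Z'$.

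Either $A_i$ is the last level set, or at least one of $w,w'$ drops strictly from $A_i$ to $A_{i+1}$. So $A_1\cup\dots\cup A_i$ is a union of level sets of $w$ or of $w'$. Hence $f_{A_1}+\dots+f_{A_i}$ vanishes on $Z$ or on $Z'$. By the induction hypothesis, $f_{A_1},\dots,f_{A_i}$ then have a common zero. Two applications of (Z2) show that they vanish on both $Z$ and $Z'$.

Each layer defining $Z'$ is a sum of some of $f_{A_1},\dots,f_{A_j}$, so $Z\subseteq Z'$. $\square$

### 9.3 From Local Modules to a Global Module

We use $R$, $B$ and $M$ from Section 8.1, with $Q=1$. Put
$$b_v=\prod_{\delta\in D\cap\Lambda(v)}\theta_\delta.$$
Since $D$ is saturated, $e^\delta\in B[1/b_v]$ for all $\delta\in\Lambda(v)$. For an $\mathbb R$-algebra homomorphism $\chi:B\to\mathbb C$, let $\mathcal O_\chi$ be the localization of $B$ at $\ker\chi$, inside the fraction field of $R$. We extend $\chi$ to $\mathcal O_\chi$.

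**Lemma 9** *For each such $\chi$ there is a $v$ such that, for $\delta\in D$, we have $\chi(\theta_\delta)\ne0$ exactly when $\delta\cdot v\le0$. If $\chi$ is a positive character, there is also a point $q$ with*
$$\chi(e^\delta)=\lim_{t\to\infty}\exp(\delta\cdot(q+tv))\qquad\text{for all }\delta\in\Lambda(v).$$

**Proof:** Put $D'=\{\delta\in D:\chi(\theta_\delta)\ne0\}$ and $D_0=D'\cap-D'$. Then $D=D'\cup-D'$. For $\delta\in D'$ we have $e^\delta\in\mathcal O_\chi$, and $\chi(e^\delta)=0$ exactly when $\delta\notin D_0$.

We need a $v$ that is zero on $D_0$ and negative on $D'\setminus D_0$. If there is none, Motzkin's transposition theorem gives a relation $\sum_{\delta\in D'}n_\delta\delta=0$. Here the $n_\delta$ are nonnegative integers, not all zero outside $D_0$. Applying $\chi$ to $\prod e^{n_\delta\delta}=1$ gives $0=1$, a contradiction.

If $\chi$ is positive, then $\log\chi(e^\delta)$ is additive on the lattice generated by $D_0$. It therefore equals $\delta\cdot q$ for some $q$. The stated formula holds on $D'$, which contains generators of $\Lambda(v)$. $\square$

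For each positive character $\chi$, fix such a pair $(v,q)$ and introduce the following data.

- $A_1,\dots,A_\ell$ are the level sets of $v$ in $A$, in decreasing order, and $f_k=f_{A_k}$.
- $m_k=e^{a_k}$ for a chosen $a_k\in A_k$. Thus $m_{k+1}/m_k\in\mathcal O_\chi$ and $\chi(m_{k+1}/m_k)=0$.
- $Y_k=Z(v,a_k\cdot v)$ is the common zero set of $f_1,\dots,f_k$, and $Y_0=\mathbb R^n$.
- $s$ is the largest index with $q\in Y_s$.

Define
$$J_\chi=\sum_{k=1}^s\mathcal O_\chi\,m_k\mathcal T(Y_k)+\mathcal O_\chi\,m_{s+1},$$
where the last term is omitted if $s=\ell$. Then put
$$J=\Big(\sum_{a\in A}Be^a\Big)\cap\bigcap_\chi J_\chi,\qquad I=\operatorname{span}_{\mathbb R}(J\cap M),$$
with $\chi$ running over the positive characters.

Both $J$ and $I$ are $B$-modules. The ring $B$ is Noetherian, so $I$ is generated by finitely many elements of $J\cap M$. Let $u$ be their sum. Each generator lies in $I_u$, and therefore $u\in I\subseteq I_u$.

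**Lemma 10** *Let $v\in\mathbb R^n$ and $a\in A$. Let $Y$ be a flat or the empty set, and suppose that $Z(w,a\cdot w)\subseteq Y$ for all $w\in\tau(v)$. Let $h\in\mathcal T(Y)$ have its exponents in $\Lambda(v)$. Then $b_v^Ne^ah\in I$ for all large $N$. If $h$ is AGE, this element also lies in $M$.*

**Proof:** By Lemma 7 we may assume that $h$ is AGE. Then $b_v^Ne^ah$ lies in $M$, and it lies in $Be^a$ for large $N$. We must show that it lies in every $J_\chi$, for one $N$.

Let $\chi$ have the pair $(v',q)$ and the data listed above. The intersection $\tau(v)\cap\tau(v')$ is a common face of the two cones, and it has the form $\tau(w)$. For rational polyhedral cones meeting in a common face, the dual monoid of that face is the sum of the two dual monoids [10, Section 1.2]. Thus
$$\Lambda(w)=\Lambda(v)+\Lambda(v').$$

Since $v'$ refines $w$, we have $T(w,a\cdot w)=A_1\cup\dots\cup A_k$ for some $k$. Then $(a-a_k)\cdot w=0$, so $a-a_k\in\Lambda(w)$. It follows that
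$$b_v^Ne^a/m_k\in\mathcal O_\chi\quad\text{and}\quad b_v^Ne^ah/m_k\in\mathcal O_\chi$$
for large $N$. There are finitely many pairs $(\tau(v'),a_k)$, so $N$ can be chosen independently of $\chi$.

If $k>s$, then $b_v^Ne^ah\in\mathcal O_\chi m_k\subseteq\mathcal O_\chi m_{s+1}$.

If $k\le s$, then $q\in Y_k\subseteq Z(w,a\cdot w)\subseteq Y$. Hence $h\in\mathcal T(Y_k)$ and $b_v^Ne^ah\in\mathcal O_\chi m_k\mathcal T(Y_k)$. $\square$

**Lemma 11** *We have $f\in I$.*

**Proof:** Call $v$ generic if the numbers $a\cdot v$, $a\in A$, are distinct. Fix a generic $v$. The sets $T(w,\lambda)$ with $w\in\tau(v)$ are initial segments of the decreasing $v$-order on $A$.

Let $T_1\subsetneq\dots\subsetneq T_m$ be the nonempty segments that arise with $Z(w,\lambda)\ne\emptyset$. By Lemma 8, the corresponding zero sets $Z_i$ are well defined, and $Z_1\supseteq\dots\supseteq Z_m$. Put $T_0=\emptyset$, $T_{m+1}=A$ and $Z_{m+1}=\emptyset$. For $a\in T_i\setminus T_{i-1}$ and $w\in\tau(v)$, the set $Z(w,a\cdot w)$ is empty or equals some $Z_j$ with $j\ge i$. In either case it lies in $Z_i$.

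For $i\le m$, the signomial $f_{T_i}-f_{T_{i-1}}$ vanishes doubly on $Z_i$. Write each of its $Z_i$-parts as $e^ah$, where $a$ is the $v$-highest exponent of the part. Then $h\in\mathcal T(Z_i)$, and its exponents lie in $\Lambda(v)$. For $i=m+1$, use the individual terms $c_ae^a$.

Lemma 10 applies to all these pieces, so $b_v^Nf\in I$ for large $N$.

It remains to show that the finitely many $b_v^N$, with $v$ generic, generate the unit ideal of $B$. Every maximal ideal is the kernel of some $\chi:B\to\mathbb C$. Take the vector that Lemma 9 gives for $\chi$, and let $v$ be a generic vector refining it. Then $\chi(b_v)\ne0$. $\square$

### 9.4 Positivity under Pure States

Suppose that $f\notin M$. Lemmas 3 and 11 give $\varphi$ and a positive character $\chi$ with $\varphi(u)=1$ and $\varphi(f)\le0$. We use the pair $(v,q)$ and the data attached to $\chi$. Extend $\varphi$ to $\mathcal O_\chi I$ by $\varphi(h/b)=\varphi(h)/\chi(b)$. Note that $\chi(b_v)>0$.

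**The layers that vanish at $q$.** Let $1\le k\le s$. Translation by $w\in\tau(v)$ multiplies each $f_i$ by a constant, so it preserves $Y_k$. Hence
$$\Gamma_k:=Y_k^\perp\cap\mathbb Z^n\subseteq\Lambda(v)\cap-\Lambda(v).$$
By (Z2), $Z(w,a_k\cdot w)\subseteq Y_k$ for all $w\in\tau(v)$. Lemma 10 therefore shows that $m_k\mathcal T(Y_k)\subseteq\mathcal O_\chi I$, and that $\varphi(m_kh)\ge0$ for every AGE element $h$ of $\mathcal T(Y_k)$.

For $\delta,\delta'\in\Gamma_k$ put $t_\delta=\exp(\delta\cdot(x-q))$ and
$$\Phi_k(\delta,\delta')=\varphi\big(m_k(t_\delta-1)(t_{\delta'}-1)\big).$$
We have $\chi(t_\delta)=1$ and $t_{\delta+\delta''}-1=t_{\delta''}(t_\delta-1)+(t_{\delta''}-1)$. So $\Phi_k$ is symmetric and biadditive. Also $\Phi_k(\delta,\delta)\ge0$. Since $\Gamma_k$ spans $Y_k^\perp$, the form $\Phi_k$ extends to a positive semidefinite form on that space. Thus
$$\Phi_k(\delta,\delta')=\sum_{d\in\Delta_k}(\delta\cdot d)(\delta'\cdot d),$$
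where $\Delta_k$ is a finite, possibly empty, family of vectors that are not parallel to $Y_k$.

For $k\ge2$ and $\delta\in\Gamma_{k-1}$,
$$\Phi_k(\delta,\delta)=\chi(m_k/m_{k-1})\,\Phi_{k-1}(\delta,\delta)=0.$$
Hence every $d\in\Delta_k$ is parallel to $Y_{k-1}$. For $k=1$ this is automatic.

Let $(\delta_i)$ be a basis of the lattice $\Gamma_k$. Any $h\in\mathcal T(Y_k)$ is a Laurent polynomial in the $t_{\delta_i}$ that vanishes, with its gradient, at $(1,\dots,1)$. It therefore has the form
$$h=\sum_{i,j}h_{ij}\,(t_{\delta_i}-1)(t_{\delta_j}-1),$$
where the $h_{ij}$ have exponents in $\Lambda(v)\cap-\Lambda(v)$. Splitting into $Y_k$-parts shows that $f_k/m_k$ has this form as well. For any $h$ of this form we have $\chi(h_{ij})=h_{ij}(q)$, and hence
$$\varphi(m_kh)=\sum_{i,j}h_{ij}(q)\,\Phi_k(\delta_i,\delta_j)=\frac12\sum_{d\in\Delta_k}d^\top\nabla^2h(q)\,d.\tag{6}$$

Let $d\in\Delta_k$. The line $q+\mathbb Rd$ lies in $Y_{k-1}$, so $f_1,\dots,f_{k-1}$ vanish on it. Since $f(x+tv)\ge0$ as $t\to\infty$, the layer $f_k$ is nonnegative on this line. The line does not lie in $Y_k$, so by (Z1) the zero of $f_k$ at $q$ has order exactly two. Every summand of (6) is therefore strictly positive for $h=f_k/m_k$. We conclude that
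$$\varphi(f_k)\ge0,\quad\text{with equality only if }\varphi\text{ vanishes on }m_k\mathcal T(Y_k).\tag{7}$$

**The remaining layers.** Suppose that $s<\ell$, and put $a=a_{s+1}$. Since $f(q+tv)\ge0$ and $q\notin Y_{s+1}$, we have $f_{s+1}(q)>0$. Hence
$$f_{s+1}+\dots+f_j=\eta_j\,m_{s+1}\quad\text{with }\eta_j\in\mathcal O_\chi,\ \chi(\eta_j)>0\qquad(s<j\le\ell).\tag{8}$$
We claim that
$$m_{s+1}\in\mathcal O_\chi I\quad\text{and}\quad\varphi(m_{s+1})\ge0.\tag{9}$$
It suffices to find an AGE signomial $h$ that satisfies the hypotheses of Lemma 10 for $v$ and $a$, and has $\chi(h)>0$.

If all the sets $Z(w,a\cdot w)$ with $w\in\tau(v)$ are empty, take $h=1$. Otherwise, by Lemma 8, one of them contains the others. Call it $Y=Z(w,a\cdot w)$, and choose $z\in Y$.

We have $T(w,a\cdot w)=A_1\cup\dots\cup A_j$ for some $j>s$, and $Y\subseteq Y_s$ by (Z2). Thus $f_{s+1}+\dots+f_j$ vanishes on $Y$. Split it into $Y$-parts and factor a $v$-highest exponential out of each. This expresses it as a linear combination of functions
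$$e^{a'}(t-1),\qquad t=\exp(\delta\cdot(x-z)),\quad\delta\in Y^\perp\cap\Lambda(v),\quad e^{a'}/m_{s+1}\in\mathcal O_\chi.$$
Since $\chi(\eta_j)\ne0$, one of these has $\chi(t)\ne1$. Then $h=(t-1)^2$ proves (9).

**Conclusion.** By (7), (8) and (9), every term on the right of
$$0\ge\varphi(f)=\sum_{k=1}^s\varphi(f_k)+\chi(\eta_\ell)\,\varphi(m_{s+1})$$
is nonnegative. The last term is absent if $s=\ell$. So all the terms vanish, and $\varphi$ vanishes on a generating set of the $\mathcal O_\chi$-module $J_\chi$. By multiplicativity it vanishes on $J_\chi$.

But $u\in J_\chi$ and $\varphi(u)=1$. This contradiction shows that $f\in M$, and Theorem 3 is proved. $\square$

### 9.5 Proof of Corollary 1

(a) Let $\gamma<f^*$. The function $f-\gamma$ cannot tend to zero along a ray, so its sets $Z(v,\lambda)$ are empty for $\lambda\le0$. Its layers at positive heights are those of $f$. Hence $f-\gamma$ satisfies (Z1) and (Z2) exactly when $f$ satisfies them for positive thresholds. This condition does not depend on $\gamma$. Now apply Theorem 3.

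(b) The pairs $(v,\lambda)$ fall into finitely many order types, which can be listed by linear programming. By (5), condition (Z1) for a nonempty $Z=Z(v,\lambda)$ is equivalent to the following statement. There is a set $S\subseteq A-A$ such that, for every $z\in Z$:

- $Z=\{x:\delta\cdot(x-z)=0\text{ for all }\delta\in S\}$;
- the defining layers have zero gradient at $z$;
- every $d$ on which all their Hessian forms at $z$ vanish is orthogonal to $S$.

These statements, condition (Z2) and nonnegativity are first-order conditions over the reals, in the coefficients and the variables $\exp x_i$, $\exp z_i$ and $d_i$. The Tarski–Seidenberg theorem finishes the proof. $\square$

### 9.6 Discussion

Feasibility enters Theorem 1 twice. It supplies the element $u$ needed for separation, and it supplies the certificate from which Lemma 5 removes the unbounded terms. Rationality enters Theorem 3 through the lattice arguments of Sections 9.3 and 9.4. The examples below show that the hypotheses cannot simply be dropped. In all of them $C=\mathbb R^n$ and $y_i=\exp x_i$.

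**Example 1 (the customary multiplier stalls).** Let $f=y_3(y_1-1)^2+(y_2-1)^4$, so that $f^*=0$. Level zero is feasible, because
$$f+1=y_3(y_1-1)^2+y_2^2(y_2-2)^2+2(y_2-1)^2.$$
Suppose that $w_A^p(f-\gamma)$ is SAGE, where $A$ is the set of exponents of $f$. Set $y_1=1$ and take the highest layer in $y_3$. Both operations preserve SAGE, so $(y_2-1)^4-\gamma$ is SAGE.

The functional $y_2^\alpha\mapsto\max(1,2^{\alpha-2})$ is nonnegative on each AGE signomial. Indeed, it is at least the value at $y_2=1$ or at least a quarter of the value at $y_2=2$, depending on the exponent of the negative term. On $(y_2-1)^4-\gamma$ it equals $-1-\gamma$.

So the hierarchy with $w_A$ returns $-1$ at every level, whereas $f^{(p)}\to0$ by Theorem 2.

**Example 2 (feasibility is not automatic).** Let $f=((y_1-1)/y_2-1)^2$. For $v=(0,-1)$, the layers at positive height are $y_2^{-2}(y_1-1)^2$ and $-2y_2^{-1}(y_1-1)$. They have common zeros of multiplicity one. By Corollary 1, no multiplier certifies any lower bound for this square.

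**Example 3 (condition (Z2) is needed).** Let
$$f=(y_1-1)^2(y_2-1)^2+(y_1-2)^2(1+y_2).$$
Its only zero is $y=(2,1)$, where the Hessian is positive definite. The only other nonempty proper set $Z(v,\lambda)$ is $\{y_1=1\}$, which comes from the layer $y_2^2(y_1-1)^2$. So (Z1) holds and (Z2) fails. By Corollary 1 the bounds converge to $0$, but by Theorem 3 no multiplier certifies $f$ itself.

**Example 4 (rationality is needed in Theorem 3).** We adapt an example of Delzell [5]. Let $h=1+y_2^2-y_2^{\sqrt2}>0$ and $f=(y_1-1)^2h$. The only nonempty proper set $Z(v,\lambda)$ is $\{y_1=1\}$, and both conditions hold.

Suppose that $Qf$ is SAGE. Each AGE summand vanishes on $\{y_1=1\}$, so it involves only one power of $y_2$. Setting $y_1=2$ shows that $Q(2,y_2)\,h$ is a posynomial.

Choose a $\mathbb Q$-linear map $\kappa:\mathbb R\to\mathbb R$ with $\kappa(1)=0$ and $\kappa(\sqrt2)=1$. The ring homomorphism $y_2^\alpha\mapsto3^{\kappa(\alpha)}$ is positive on multipliers and sends $h$ to $-1$, a contradiction.

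Two questions are not settled here. One is to bound the level in Theorems 1 and 3. The other is to extend the criterion of Theorem 3 to constrained problems beyond those of Remark 1.

## Appendix: Slow Asymptotes of Common Convex Sets

**Bounded sets.** The function $\exp(-N\|x\|)$ is bounded away from zero on $C$, so there is no slow asymptote.

**Linear constraints.** Let $C$ be a polyhedron, or the sum of a polyhedron and a compact convex set. Every linear image of $C$ is closed. So a flat at distance zero from $C$ meets $C$, and there is no slow asymptote. This includes $C=\mathbb R^n$.

**Convex polynomial constraints.** Let $C$ be defined by finitely many inequalities $g_i(x)\le0$, where each $g_i$ is a convex polynomial. By [2], a convex polynomial that is bounded below on such a nonempty set attains its infimum there. Applying this to $\operatorname{dist}(x,L)^2$ shows that there is no slow asymptote.

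**Posynomial constraints.** Slow asymptotes can occur. On
$$C=\{x:\exp(-x_1)+\exp(-x_2)\le1\}$$
we have $x_1\ge\exp(-x_2)$, and the line $x_1=0$ is a slow asymptote. The AGE signomial $f=\exp(x_1+x_2)-\exp x_2$ has $f^*=1$ and $f^\flat=0$.

**Spectrahedron constraints.** Slow asymptotes can occur here too. Let $C=\{x:x_1x_2\ge x_3^2,\ x_1,x_2\ge0\}$. The line $x_1=0$, $x_3=1$ is at distance zero from $C$. Points of $C$ with $|x_3-1|\le\frac12$ satisfy $x_1\ge1/(4\|x\|)$, so this line is a slow asymptote.
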